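# NEXT Beyond Lipschitz Gradients and Bounded Connectivity: The Exact Step-Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NEXT algorithm of Di Lorenzo and Scutari minimizes a nonconvex sum-utility plus a convex regularizer over a time-varying network. Its convergence theorem, like that of its push-sum extension SONATA, assumes Lipschitz gradients and a network that becomes connected within a bounded time. We remove both assumptions and determine exactly which step-sizes guarantee convergence. The gradients may have any modulus of continuity, the connectivity windows may have arbitrary lengths, and the step-sizes need not be monotone. The condition involves only the sums $a_k$ of the step-sizes over the windows. For $\nu$-Hölder gradients it reads $\sum_k a_k=\infty$ and $\sum_k a_k^{(1+\nu)/(1-\nu)}<\infty$. With bounded windows, the classical square-summability rule is therefore valid if and only if $\nu\ge1/3$. Below this threshold, nonstationary limit points can occur even on a compact set. We also obtain an iteration bound that is linear in the window length, without inner consensus loops.

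**Index Terms.** Distributed nonconvex optimization, gradient tracking, non-Lipschitz gradients, step-size conditions, time-varying digraphs.

## I. Introduction

Consider $I\ge2$ agents that cooperate to solve
$$\min_{x\in\mathcal K}\ U(x)\triangleq F(x)+G(x),\qquad F(x)\triangleq\sum_{i=1}^I f_i(x).\tag{1}$$
Here $\mathcal K\subseteq\mathbb R^m$ is closed and convex, $G$ is convex, and $f_i$ is a differentiable, possibly nonconvex, cost known only to agent $i$. NEXT [1] solves (1) by combining local convex approximations with a consensus estimate of $\nabla F$.

Theorem 3 of [1] states that the agents reach consensus, their average is bounded, and its limit points are stationary. It assumes Lipschitz $\nabla f_i$, bounded $\nabla F$ and $\partial G$, doubly stochastic weights, connectivity over every $B$ slots, and step-sizes with
$$\textstyle\sum_n\alpha[n]=\infty,\qquad\sum_n\alpha[n]^2<\infty.\tag{2}$$
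These hypotheses exclude robust losses such as $|r|^q$ with $1<q<2$, and networks whose outages have no uniform bound. This paper finds what must replace (2) in such cases.

**Related works:** The closest result is due to Scutari and Sun [2]. Their SONATA algorithm extends NEXT to column stochastic weights, unbounded gradients and constant step-sizes. It retains Lipschitz gradients and bounded $B$. It also allows difference-of-convex regularizers and uncoordinated step-sizes, which we do not consider.

Linear rates under strong convexity are given in [3], [4]. Recent analyses of gradient tracking under window connectivity, for convex [5] and nonconvex [6] costs, use step-sizes $O(B^{-2})$. Multiple consensus rounds per iteration give nearly optimal network dependence [7].

Decentralized methods can diverge without global Lipschitz gradients [8]. Known remedies include clipping under generalized smoothness [9] and adaptive steps for convex, locally smooth costs [10]. Nonsmooth costs are treated in [11] through Sard-type hypotheses. Unbounded connectivity times are allowed in [12], for a dual method on convex problems.

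For *centralized* gradient descent with $\nu$-Hölder gradient, rates appear in [13]. The sufficiency of the steps $(n+1)^{-\beta}$ with $\frac{1-\nu}{1+\nu}<\beta\le1$ is known; see [14, App. B]. Pathological trajectories for other function classes are constructed in [15], [16]. We are not aware of a necessary and sufficient step-size condition for NEXT, or of a convergence proof for it under either relaxation studied here.

**Contribution:** Leaving the algorithm unchanged, we prove the following.

1. One explicit condition is necessary and sufficient for guaranteed convergence, for every modulus of continuity, every sequence of connectivity windows and every step-size sequence (Theorem 2). No bounded-gradient or Sard-type hypothesis is used.
2. In the Hölder case, violating the condition can produce nonstationary limit points on a compact set, even with perfect communication (Theorem 3).
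3. For fixed network size and weight bound, $O(B\epsilon^{-(1+\nu)/\nu})$ iterations suffice to reach $\epsilon$-stationarity (Theorem 4). For Lipschitz gradients, the admissible constant step-size has order exactly $1/B$.

Several tools are borrowed. Averaging systems with positive diagonals are known to have finite total variation [17], [18]. Lemma 6 adapts the dispersion functional of Brossard and Leuridan [18], with weights in the spirit of [19]. Contraction per connectivity window goes back to [20]. Averaging $G$ over the local copies follows [3]. Theorem 3 uses Whitney's idea of a function that increases along an arc of critical points [21], with an arc of Assouad type [22].

Section II presents the setting and the main results. Section III covers inexact updates, Section IV gives an application, and Section V concludes. The proofs are in the Appendix.

## II. A Sharp Convergence Theory for NEXT

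A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

**Assumption A [On Problem (1)]:**

- **(A1)** $\mathcal K$ is closed and convex. $G$ is proper, lower semicontinuous and convex, and is set to $+\infty$ outside $\mathcal K$.
- **(A2)** Each $f_i$ is $C^1$ on an open set containing $\mathcal K$. For some $L>0$, $\|\nabla f_i(x)-\nabla f_i(z)\|\le L\,\omega(\|x-z\|)$ on $\mathcal K$.
- **(A3)** $U$ is coercive.

Every uniformly continuous map on a convex set admits a modulus. Thus, on a compact $\mathcal K$, all $C^1$ costs satisfy A2 for some $\omega$.

**On the network:** At slot $n$ the agents use a nonnegative matrix $W[n]=(w_{ij}[n])$, with $w_{ij}[n]=0$ if $i$ does not hear $j$. Integers $0=t_0<t_1<\cdots$ divide time into *windows* $\mathcal T_k=\{t_k,\dots,t_{k+1}-1\}$.

**Assumption B [On the network]:** For some $\vartheta\in(0,1]$:

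- **(B1)** $\mathbf 1^TW[n]=\mathbf 1^T$ and $w_{ii}[n]\ge\vartheta$ for all $i,n$. The entries of $\phi[n]\triangleq W[n-1]\cdots W[0]\mathbf 1$ are at least $\vartheta$.
- **(B2)** For each $k$, the pairs $\{i,j\}$ with $\sum_{n\in\mathcal T_k}(w_{ij}[n]+w_{ji}[n])\ge\vartheta$ form a connected graph on the agents.

For doubly stochastic weights, $\phi[n]\equiv\mathbf 1$, so the networks of [1] satisfy Assumption B with $t_k=kB$. Those of [2] satisfy it too: there $\phi_i[n]\ge\kappa^{2(I-1)B}$, where $\kappa$ bounds the positive weights from below [2, Prop. 1]. Windows satisfying B2 exist whenever the pairs of infinite total weight form a connected graph.

**Definition 1.** A point $x$ is stationary for (1) if $0\in\nabla F(x)+\partial G(x)$.

Since $G$ incorporates the constraint, this agrees with the notion used in [1].

### A. The origin of the condition

We first give an informal explanation. Put
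$$a_k\triangleq\sum_{n\in\mathcal T_k}\alpha[n].$$
Suppose the agents travel a distance $r$ during window $k$. Strong convexity of their subproblems yields a decrease of order $r^2/a_k$. Their gradient information is about one window old, so it is wrong by about $\omega(r)$, and this can raise the cost by $r\omega(r)$. A net increase is possible only if $r\lesssim a_k\omega(r)$. This suggests defining
$$\Omega(r)\triangleq r\,\omega(r),\qquad\psi(a)\triangleq\sup\{\Omega(r):0\le r\le a\,\omega(r)\}\in[0,\infty].\tag{3}$$
We will show that convergence is decided by the summability of these increases.

### B. The algorithm and its convergence

Agent $i$ uses a surrogate $\tilde f_i(\cdot\,;x)$, differentiable on an open set containing $\mathcal K$, such that:

- **(F1)** $\tilde f_i(\cdot\,;x)$ is $\tau_i$-strongly convex on $\mathcal K$ for all $x\in\mathcal K$. We set $\tau\triangleq\min_i\tau_i>0$.
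- **(F2)** $\|\nabla\tilde f_i(z;x)-\nabla f_i(x)\|\le\tilde\omega(\|z-x\|)$ on $\mathcal K\times\mathcal K$, for some modulus $\tilde\omega$.

The assumptions of [1] imply F2 with a linear $\tilde\omega$. The basic example is
$$\tilde f_i(z;x)=\nabla f_i(x)^T(z-x)+\tfrac{\tau_i}2\|z-x\|^2.\tag{4}$$

Algorithm 1 is NEXT when the weights are doubly stochastic. Otherwise it is the push-sum form of [2]. We write $\nabla f_i[n]=\nabla f_i(x_i[n])$.

> **Algorithm 1.** Take $x_i[0]\in\operatorname{dom}G$, $y_i[0]=\nabla f_i[0]$ and $\phi_i[0]=1$. For $n=0,1,\dots$:
>
> **(S.1) Local optimization.** Agent $i$ computes the minimizer $\tilde x_i[n]$ of
> $$\tilde U_i(x)\triangleq\tilde f_i(x;x_i[n])+(Iy_i[n]-\nabla f_i[n])^T(x-x_i[n])+G(x)$$
> and sets $z_i[n]=x_i[n]+\alpha[n](\tilde x_i[n]-x_i[n])$.
>
> **(S.2) Consensus.**
> $$\begin{aligned}\phi_i[n+1]&=\textstyle\sum_jw_{ij}[n]\phi_j[n],\\ \phi_i[n+1]x_i[n+1]&=\textstyle\sum_jw_{ij}[n]\phi_j[n]z_j[n],\\ \phi_i[n+1]y_i[n+1]&=\textstyle\sum_jw_{ij}[n]\phi_j[n]y_j[n]+\nabla f_i[n+1]-\nabla f_i[n].\end{aligned}$$

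Let $\bar x[n]\triangleq\frac1I\sum_i\phi_i[n]x_i[n]$.

**Theorem 2.** *Fix $I\ge2$, a modulus $\omega$, windows $\{\mathcal T_k\}$ and step-sizes $\alpha[n]\in(0,1]$. The following are equivalent.*

*(i) For every $c>0$ there is $k_0$ such that*
$$\sum_{k\ge0}a_k=\infty\qquad\text{and}\qquad\sum_{k\ge k_0}\psi(c\,a_k)<\infty.\tag{5}$$

*(ii) For every problem, network and surrogates satisfying A, B and F1–F2, and every initialization, Algorithm 1 has these properties:*

- *(a) [convergence] $\{\bar x[n]\}$ is bounded, and each of its limit points is stationary;*
- *(b) [consensus] $\|x_i[n]-\bar x[n]\|\to0$ for all $i$.*

*For a given instance, (a) and (b) hold as soon as (5) holds for $c=\Lambda L/\tau$. The constant $\Lambda$ depends only on $I$ and $\vartheta$, and is bounded by a polynomial in $I$ and $1/\vartheta$.*

*If (i) fails, then (a) fails for an instance with $\mathcal K=[0,\infty)$, $G=0$ on $\mathcal K$, bounded gradients, surrogates (4), and symmetric doubly stochastic weights.*

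*Proof.* See Appendices C and D. ∎

### C. Choice of the free parameters

**Lipschitz gradients.** For $\omega(r)=r$, we have $\psi(a)=0$ if $a<1$ and $\psi(a)=\infty$ otherwise. Condition (i) becomes $\sum_ka_k=\infty$ and $a_k\to0$. For a given instance, the second requirement can be relaxed to $\limsup_ka_k<\tau/(\Lambda L)$.

With windows of length $B$, every constant step-size $\alpha\in(0,1]$ below $\tau/(\Lambda LB)$ is therefore admissible. Appendix D shows that this order in $B$ is sharp. The proof uses the positive diagonal in B1, which [1] assumes and [5] does not.

**Hölder gradients.** Let $0<\nu<1$, and let $\omega(r)=r^\nu$ or $\omega(r)=r^\nu+r$. Then $\psi(a)\asymp a^{(1+\nu)/(1-\nu)}$ for small $a$, so (i) becomes
$$\sum_ka_k=\infty,\qquad\sum_ka_k^{(1+\nu)/(1-\nu)}<\infty.\tag{6}$$
For bounded windows, (2) implies (6) if and only if $\nu\ge1/3$.

For growing windows, suppose that $|\mathcal T_k|\asymp(t_k+1)^b$ with $0\le b<1$, and let $\alpha[n]=(n+1)^{-\beta}$. Then $a_k\asymp(t_k+1)^{b-\beta}$, and convergence is guaranteed exactly when
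$$b+(1-b)\frac{1-\nu}{1+\nu}<\beta\le1.\tag{7}$$

**Arbitrary moduli.** Admissible step-sizes always exist. As $a\to0$, the feasible $r$ in (3) tend to $0$ and satisfy $\Omega(r)\le a\,\omega(r)^2$. Hence $\psi(a)=o(a)$. Choose integers $N_j$ with $N_j\psi(j/N_j)\le2^{-j}$, and use $a_k=1/N_j$ on $N_j$ consecutive windows, for $j=1,2,\dots$. Then (i) holds.

**Compact feasible sets.** Necessity in Theorem 2 is a worst-case statement. Its main counterexample uses a particular network and escapes to infinity. The next result shows that the exponent in (6) depends on neither feature.

**Theorem 3.** *Let $0<\nu<1$. Let $\alpha[n]\in(0,1]$ be nonincreasing, with $\alpha[n]\to0$ and $\sum_n\alpha[n]^{(1+\nu)/(1-\nu)}=\infty$. There are a closed ball $\mathcal K\subset\mathbb R^6$, a function $F$ with $\nu$-Hölder gradient and a common initial point with the following property. For $f_i=F/I$, $G=0$ on $\mathcal K$, surrogates (4) with $\tau_i=1$, and every sequence of doubly stochastic weights, $\{\bar x[n]\}$ has a nonstationary limit point.*

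*Proof.* See Appendix E. ∎

**Finite horizons.** Suitable tuning gives the same exponent as centralized gradient descent [13].

**Theorem 4.** *Let A and B hold with $\omega(r)=r^\nu$, $0<\nu\le1$, and $t_k=kB$. Given an integer $N\ge1$, use $\alpha[n]=1/B$ and surrogates (4) with $\tau_i=2\Lambda LN^{(1-\nu)/(1+\nu)}$. Then there is $n<BN$ such that, for all $i$,*
$$\operatorname{dist}\big(0,\nabla F(\tilde x_i[n])+\partial G(\tilde x_i[n])\big)\le C'N^{-\frac\nu{1+\nu}},\qquad\|\tilde x_i[n]-\bar x[n]\|\le C'N^{-\frac1{1+\nu}}.$$
*The constant $C'$ depends on the problem, the initial points, $I$ and $\vartheta$, but not on $B$ or $N$.*

*Proof.* See Appendix C. ∎

## III. Inexact Updates

Suppose that $z_i[n]$ is formed from an approximation $x_i^{\rm inx}[n]\in\operatorname{dom}G$ of $\tilde x_i[n]$. We allow either of two criteria:

- **(E1)** $\tilde U_i(x_i^{\rm inx}[n])\le\min\tilde U_i+\varepsilon[n]$.
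- **(E2)** $\|x_i^{\rm inx}[n]-\tilde x_i[n]\|\le\varepsilon[n]$ with $\{\varepsilon[n]\}$ bounded. In this case we also require $\|\nabla F\|\le L_F$ on $\mathcal K$, and that $G$ be $L_G$-Lipschitz on $\mathcal K$.

Criterion E2 is the setting of [1, Th. 4].

**Theorem 5.** *Assume A, B, F1–F2 and either E1 or E2. If (5) holds for $c=\Lambda L/\tau$ and $\sum_n\alpha[n]\varepsilon[n]<\infty$, then (a) and (b) of Theorem 2 hold.*

*Proof.* See Appendix C. ∎

## IV. An Application: Robust Target Localization

In the localization problem of [1], sensor $i$, located at $p_i$, measures its squared distance $\varphi_i$ to a target. A loss less sensitive to outliers than least squares is
$$f_i(x)=\big|\varphi_i-\|x-p_i\|^2\big|^q,\qquad1<q<2.$$
On a compact $\mathcal K$ its gradient is $(q-1)$-Hölder but in general not Lipschitz, so the theorems of [1], [2] do not apply. Theorem 2 gives convergence whenever $\sum_ka_k=\infty$ and $\sum_ka_k^{q/(2-q)}<\infty$. For example, if $q=3/2$ and the windows grow like $\sqrt n$, then (7) allows $\alpha[n]=(n+1)^{-\beta}$ for all $\beta\in(2/3,1]$.

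## V. Conclusions

Guaranteed convergence of NEXT is governed by the total step taken in each connectivity window, measured through the function $\psi$. The resulting condition is exact for all moduli, windows and step-size sequences. The dependence of the constants on the number of agents has not been optimized.

## Appendix

### A. Notation and preliminary results

In Appendices A–C we analyze the inexact algorithm; the exact one is E1 with $\varepsilon[n]=0$. Replacing $\omega$ by $L\omega$ turns $\psi(a)$ into $L\psi(La)$, so we take $L=1$. The letter $C$ denotes constants that depend only on $I$ and $\vartheta$ and are bounded by polynomials in $I$ and $1/\vartheta$.

A modulus is subadditive. By concavity and (3),
$$\omega(cr)\le c\,\omega(r)\ \ (c\ge1),\qquad\Omega(cr)\le c\,\Omega(r)\ \ (c\le1),\qquad\Omega(r)\le\psi(a)+r^2/a.\tag{8}$$

Set $\lambda\triangleq(1-\vartheta^4/(2I^3))^{1/2}$, so that $\lambda^2\ge1/2$. Define
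$$d_i[n]=x_i^{\rm inx}[n]-x_i[n],\qquad s_i[n]=\max\{\|d_i[n]\|,\|\tilde x_i[n]-x_i[n]\|\},\qquad s[n]=\max_is_i[n],$$
$$b_k=\sum_{n\in\mathcal T_k}\alpha[n]s[n],\qquad Q_k=\sum_{n\in\mathcal T_k}\alpha[n]s[n]^2,\qquad M_k=\max_{-1\le h\le k}\lambda^{k-h}b_h,$$
where $b_{-1}\triangleq\max_i\|x_i[0]-\bar x[0]\|$. Also let $g\triangleq\max_i\|\nabla f_i[0]\|$.

By Cauchy–Schwarz, $b_k^2\le a_kQ_k$. All $x_i[n]$ lie in $\operatorname{dom}G$, being convex combinations of points of that set. Column stochasticity gives $\sum_i\phi_i[n]=I$ and
$$\bar x[n+1]=\bar x[n]+\frac{\alpha[n]}I\sum_i\phi_i[n]d_i[n].\tag{9}$$

The next lemma bounds the total variation of the transition weights independently of the window lengths.

**Lemma 6.** *Fix $i$ and $n\in\mathcal T_k$. Define $c[n]=e_i/\phi_i[n]\in\mathbb R^I$ and $c[l]=W[l]^Tc[l+1]$ for $l<n$. For $0\le h\le k$,*
$$\|c[l]-\mathbf 1/I\|_1\le C\lambda^{2(k-h)}\qquad(l\in\mathcal T_h,\ l\le n),\tag{10}$$
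$$\sum_{l\in\mathcal T_h,\ l<n}\|c[l]-c[l+1]\|_1\le C\lambda^{2(k-h)}.\tag{11}$$

*Proof.* Put
$$\Phi[l]=\sum_{j,j'}\phi_j[l]\phi_{j'}[l]\,|c_j[l]-c_{j'}[l]|,\qquad E[l]=\sum_{q,j}w_{qj}[l]\,|c_q[l+1]-c_j[l+1]|.$$
Column stochasticity gives $\|c[l]-c[l+1]\|_1\le E[l]$. Since $\phi[l+1]=W[l]\phi[l]$,
$$\Phi[l+1]=\sum_{j,j'}\phi_j[l]\phi_{j'}[l]\sum_{q,q'}w_{qj}[l]w_{q'j'}[l]\,|c_q[l+1]-c_{q'}[l+1]|.$$
For $j\ne j'$, the inner sum is at least $|c_j[l]-c_{j'}[l]|$ by the triangle inequality. For $j=j'$, keep only the terms with $q'=j$. By B1,
$$\Phi[l+1]-\Phi[l]\ge\vartheta^3E[l].\tag{12}$$

Let $h<k$, $v=c[t_{h+1}]$ and $E_h=\sum_{l\in\mathcal T_h}E[l]$. For $l\in\mathcal T_h$ we have $\|c[l+1]-v\|_1\le E_h$. Thus each edge $\{q,j\}$ of the graph in B2 satisfies
$$E_h\ge\vartheta(|v_q-v_j|-E_h),$$
so $|v_q-v_j|\le2E_h/\vartheta$. Connectivity gives $\Phi[t_{h+1}]\le2I^3E_h/\vartheta$. Together with (12), this yields $\Phi[t_h]\le\lambda^2\Phi[t_{h+1}]$.

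Since $\Phi$ is nondecreasing and $\Phi[n]\le2I$, we obtain
$$\Phi[l]\le4I\lambda^{2(k-h)}\qquad\text{for }l\le\min\{n,t_{h+1}\}.$$
Summing (12) proves (11). Finally, $\phi[l]^Tc[l]=1$ for all $l\le n$. Hence $c_j[l]-1/I=\frac1I\sum_{j'}\phi_{j'}[l](c_j[l]-c_{j'}[l])$, and $\|c[l]-\mathbf 1/I\|_1\le\Phi[l]/(I\vartheta)$. This proves (10). ∎

### B. Consensus and tracking errors

**Proposition 7.** *For all $i$ and $n\in\mathcal T_k$,*
$$\|x_i[n]-\bar x[n]\|\le CM_k,\qquad\|Iy_i[n]-\nabla F(\bar x[n])\|\le C\big(\omega(M_k)+\lambda^kg\big).\tag{13}$$

*Proof.* Use the vectors $c[l]$ of Lemma 6. Unroll the recursion for $x_i$, subtract (9), and use $\sum_jc_j[0]=1$:
$$x_i[n]-\bar x[n]=\sum_j\big(c_j[0]-\tfrac1I\big)(x_j[0]-\bar x[0])+\sum_{l<n}\alpha[l]\sum_j\big(c_j[l]-\tfrac1I\big)\phi_j[l]d_j[l].$$
By (10), the norm is at most $C\sum_{h=-1}^k\lambda^{2(k-h)}b_h\le CM_k/(1-\lambda)$. This is the first bound.

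For $l\in\mathcal T_h$ with $l\le n$, that bound and (9) give
$$\|x_j[l]-\bar x[n]\|\le CM_h+\sum_{q=h}^kb_q\le C\lambda^{h-k}M_k.$$
By A2 and (8), the vector $r_j[l]\triangleq\nabla f_j[l]-\nabla f_j(\bar x[n])$ therefore has norm at most $C\lambda^{h-k}\omega(M_k)$.

Unrolling the recursion for $y_i$ gives
$$y_i[n]=\sum_jc_j[0]\nabla f_j[0]+\sum_{l=1}^n\sum_jc_j[l](\nabla f_j[l]-\nabla f_j[l-1]).$$
Summation by parts moves the differences from the gradients to the weights:
$$y_i[n]-\tfrac1I\nabla F(\bar x[n])=\sum_j\big(c_j[0]-\tfrac1I\big)(\nabla f_j[0]-r_j[0])+\frac{r_i[n]}{\phi_i[n]}+\sum_{l<n}\sum_j(c_j[l]-c_j[l+1])r_j[l].$$
By Lemma 6, the norm is at most $C\lambda^{2k}g+C\omega(M_k)\sum_{h=0}^k\lambda^{k-h}$. ∎

### C. Proof of Theorems 4 and 5, and of sufficiency in Theorem 2

**Step 1: local descent.** Drop the index $n$, and let $e=\max_i\|Iy_i-\nabla F(\bar x)\|$. By F2, $\nabla\tilde f_i(x_i;x_i)=\nabla f_i(x_i)$. Strong convexity then gives, for $z\in\operatorname{dom}G$,
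$$\tilde U_i(z)-\tilde U_i(x_i)\ge Iy_i^T(z-x_i)+G(z)-G(x_i)+\tfrac\tau2\|z-x_i\|^2,$$
$$\tilde U_i(\tilde x_i)-\tilde U_i(x_i)\le-\tfrac\tau2\|\tilde x_i-x_i\|^2.$$
Under E1, take $z=x_i^{\rm inx}$ to obtain
$$\nabla F(\bar x)^Td_i+G(x_i^{\rm inx})-G(x_i)\le-\tfrac\tau2s_i^2+es_i+\delta\tag{14}$$
with $\delta=\varepsilon$. Under E2, take $z=\tilde x_i$ and use $s_i^2\le2\|\tilde x_i-x_i\|^2+2\varepsilon^2$. This gives (14) with $\delta=(L_F+L_G)\varepsilon+\tau\varepsilon^2$. In both cases $\sum_n\alpha[n]\delta[n]<\infty$.

**Step 2: a Lyapunov inequality.** Let $U^*=\inf U$, which is finite because $U$ is lower semicontinuous and coercive. Put
$$V[n]\triangleq F(\bar x[n])+\frac1I\sum_i\phi_i[n]G(x_i[n])\ \ge\ U(\bar x[n])\ \ge\ U^*.$$
Convexity and column stochasticity give
$$\sum_i\phi_i[n+1]G(x_i[n+1])\le\sum_i\phi_i[n]\Big((1-\alpha[n])G(x_i[n])+\alpha[n]G(x_i^{\rm inx}[n])\Big).$$
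For $n\in\mathcal T_k$, the increment in (9) has norm at most $\alpha[n]s[n]\le M_k$. By the mean value theorem,
$$F(\bar x[n+1])-F(\bar x[n])\le\nabla F(\bar x[n])^T(\bar x[n+1]-\bar x[n])+I\omega(M_k)\alpha[n]s[n].$$
Combine these two inequalities with (13) and (14). With $\mu=\vartheta\tau/(2I)$,
$$V[n+1]-V[n]\le\alpha[n]\Big(-\mu s[n]^2+C\big(\omega(M_k)+\lambda^kg\big)s[n]+\delta[n]\Big).\tag{15}$$

**Step 3: summation over windows.** Since $\psi(a)\to\infty$ as $a\to\infty$, condition (5) implies $\bar a\triangleq\sup_ka_k<\infty$. Moreover,
$$Cg\lambda^kb_k\le Cg\lambda^k\sqrt{\bar aQ_k}\le\tfrac\mu4Q_k+C^2g^2\bar a\lambda^{2k}/\mu.$$
Sum (15) over $n<t_N$ and use $b_k\le M_k$:
$$\tfrac{3\mu}4\sum_{k<N}Q_k\le V[0]-U^*+\frac{Cg^2\bar a}\tau+\sum_n\alpha[n]\delta[n]+C_1\sum_{k<N}\Omega(M_k),\tag{16}$$
where $C_1$ is a fixed constant of the same type as $C$. Define
$$\Lambda\triangleq\frac{8IC_1}{\vartheta(1-\lambda)},\qquad\psi_k\triangleq\min\{\Omega(b_k),\psi(\Lambda a_k/\tau)\}<\infty.$$
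By (8), $\Omega(M_k)\le\sum_{h=-1}^k\lambda^{k-h}\Omega(b_h)$, and $\Omega(b_k)\le\psi_k+\tau Q_k/\Lambda$ for $k\ge0$. Therefore
$$\sum_{k<N}\Omega(M_k)\le\frac1{1-\lambda}\Big(\Omega(b_{-1})+\sum_{k<N}\psi_k\Big)+\frac\mu{4C_1}\sum_{k<N}Q_k.\tag{17}$$
Inequalities (16) and (17) together yield
$$\sum_{k<N}\big(\tau Q_k+\Omega(M_k)\big)\le C\Big(V[0]-U^*+\Omega(b_{-1})+\frac{g^2\bar a}\tau+\sum_n\alpha[n]\delta[n]+\sum_{k<N}\psi_k\Big).\tag{18}$$

Under the hypotheses of Theorem 5, the right side is bounded in $N$. Hence
$$\textstyle\sum_n\alpha[n]s[n]^2<\infty,\qquad\sum_k\Omega(M_k)<\infty,\qquad M_k\to0.$$
Statement (b) follows from (13). The positive terms in (15) are summable, so $V[n]$ is bounded above. By A3, $\{\bar x[n]\}$ is bounded.

**Step 4: limit points.** Optimality of $\tilde x_i[n]$ means that
$$\nabla f_i[n]-\nabla\tilde f_i(\tilde x_i[n];x_i[n])-Iy_i[n]\in\partial G(\tilde x_i[n]).$$
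Using F2, A2 and (13), we get for $n\in\mathcal T_k$
$$\begin{aligned}\|\tilde x_i[n]-\bar x[n]\|&\le s[n]+CM_k,\\ \operatorname{dist}\big(0,\nabla F(\tilde x_i[n])+\partial G(\tilde x_i[n])\big)&\le\tilde\omega(s[n])+C\big(\omega(s[n])+\omega(M_k)+\lambda^kg\big).\end{aligned}\tag{19}$$

Suppose that $x^*$ is a nonstationary limit point. By (19) and the closedness of the graph of $\partial G$, no subsequence has both $\bar x[n]\to x^*$ and $s[n]\to0$. So there are $R,\eta>0$ and $n_0$ such that $s[n]\ge\eta$ on
$$\mathcal N=\{n\ge n_0:\|\bar x[n]-x^*\|<R\}.$$
Consequently, both $\sum_{n\in\mathcal N}\alpha[n]s[n]$ and $\sum_{n\in\mathcal N}\alpha[n]$ are finite.

Choose $n_1\ge n_0$ with $\|\bar x[n_1]-x^*\|<R/2$ and $\sum_{n\in\mathcal N,\,n\ge n_1}\alpha[n]s[n]<R/2$. By (9) and induction, every $n\ge n_1$ belongs to $\mathcal N$. This contradicts $\sum_n\alpha[n]=\infty$. Theorem 5 and the sufficiency claims of Theorem 2 follow.

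**Step 5: the rate.** The derivation of (18) used (5) only to ensure $\bar a<\infty$. In Theorem 4, $a_k=1$ and $\delta[n]=0$. Restoring $L$, we have $\psi_k\le L\psi(\Lambda L/\tau)\le L/N$, and $\psi_k=0$ if $\nu=1$. The right side of (18) is thus bounded independently of $B$ and $N$.

Some $k$ with $\lfloor N/2\rfloor\le k<N$ therefore satisfies $\tau Q_k+\Omega(M_k)=O(1/N)$. Since $a_k=1$, some $n\in\mathcal T_k$ has $s[n]^2\le Q_k$. Hence $s[n]$ and $M_k$ are $O(N^{-1/(1+\nu)})$, while $\lambda^k=O(1/N)$. For (4), $\tilde\omega(r)=\tau r$, so $\tilde\omega(s[n])=O(N^{-\nu/(1+\nu)})$. Substituting in (19) proves Theorem 4. ∎

### D. Proof of necessity in Theorem 2

Take $\mathcal K=[0,\infty)$, $G=0$ on $\mathcal K$, and surrogates (4). Then $\tilde x_i=x_i-Iy_i/\tau_i$ whenever this number is nonnegative.

If $\sum_ka_k<\infty$, take $f_i(x)=x/I$, $\tau_i=1$, $W[n]=\mathbf 1\mathbf 1^T/I$ and $x_i[0]=1+\sum_ka_k$. The iterates converge to the nonstationary point $1$.

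It remains to treat the case where, for some $c$, every tail of $\sum_k\psi(ca_k)$ is infinite. We construct a coercive $F$ that slopes downward wherever it is sampled but rises between the samples.

**Step 1: reductions.** Since $\psi$ is nondecreasing, we may assume $c\,\omega(1)\ge1$. Let
$$\ell_k=\max\{r\in[0,1]:r\le ca_k\omega(r)\}.$$
The feasible set in (3) is an interval, so $\Omega(\ell_k)=\psi(ca_k)$ whenever $\ell_k<1$. Hence $\sum_k\Omega(\ell_k)=\infty$.

Split each window with $a_k>2$ into consecutive pieces with step sums at most $2$, the first having sum at least $1$. That piece has $\ell=1$, so the series still diverges. A network satisfying B for the finer windows satisfies it for the original ones. Thus we may assume $a_k\le2$.

Set $\eta=1/(2I\omega(1))$. We claim that
$$\eta a_k\omega(r)\le r/I\qquad(\ell_k\le r\le1).\tag{20}$$
If $\ell_k<1$, this follows from $a_k\omega(r)\le r/c\le\omega(1)r$. If $\ell_k=1$, it follows from $a_k\le2$.

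**Step 2: slowly varying speeds.** Let $S(\ell,\cdot)$ be the nonnegative solution of $S'=-\eta\,\omega(S)$ with $S(0)=\ell$. Because $\omega$ is nondecreasing, this solution is unique for positive times and is nondecreasing in $\ell$. It is nonincreasing in time, and
$$\int_0^\infty\omega(S(\ell,t))^2dt\le\omega(\ell)\int_0^\infty\omega(S(\ell,t))\,dt\le\Omega(\ell)/\eta.$$
Define
$$T_k=\sum_{h<k}a_h,\qquad\sigma(t)=\sup_jS(\ell_j,|t-T_j|),\qquad\sigma_k=\sigma(T_k)\in[\ell_k,1],\qquad v_k=\omega(\sigma_k).$$
Taking suprema in the corresponding inequality for each $j$ gives
$$\sigma(t')\ge\sigma(t)-\eta|t-t'|\,\omega(\sigma(t)).$$
By (20), it follows that $\sigma(t)\ge(1-1/I)\sigma_k$ on $[T_k,T_{k+1}]$. Also $\sigma_k\ge(1-1/I)\sigma_{k+1}$: this is trivial if $\sigma_{k+1}\le\sigma_k$, and otherwise (20) applies to $r=\sigma_{k+1}$. Since some $\ell_j$ is positive, all $\sigma_k$ are positive. By concavity of $\omega$,
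$$1-\frac1I\le\frac{v_{k+1}}{v_k}\le2,\qquad|\sigma_{k+1}-\sigma_k|\le2\eta a_kv_k.\tag{21}$$

For $t\le T_N$, all terms with $j\ge N$ in the definition of $\sigma(t)$ are at most $S(1,T_N-t)$. Therefore
$$\sum_{k<N}a_kv_k^2\le4\int_0^{T_N}\omega(\sigma(t))^2dt\le\frac8\eta\sum_{j<N}\Omega(\ell_j)+\frac4\eta\Omega(1).\tag{22}$$

**Step 3: the cost.** Let $\kappa=1/(4I)$ and $v_{-1}=v_0$. Put
$$h_k=a_k(v_{k-1}+\kappa v_k),\qquad p_0=0,\qquad p_{k+1}=p_k+h_k.$$
By (21) and the definition of $\ell_k$,
$$\ell_k/(2c)\le a_kv_k/2\le h_k\le3a_kv_k\le6\omega(1).$$
In particular $p_k\to\infty$, and $\Omega(h_k)\ge\min\{1,1/(2c)\}^2\,\Omega(\ell_k)$.

Let $J_k=[p_k,p_k+h_k/2]$. Let $\hat\sigma$ be continuous, equal to $\sigma_k$ on $J_k$, and affine between consecutive intervals $J_k$. By (21), it is $8\eta$-Lipschitz. Let $\chi(x)=\operatorname{dist}(x,\bigcup_kJ_k)$. For a constant $R>0$, define
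$$F(0)=0,\qquad F'(x)=-\omega(\hat\sigma(x))+R\,\omega(\chi(x))\quad(x\ge0),$$
and extend $F$ affinely to $x<0$.

The derivative $F'$ is bounded and equals $-v_k$ on $J_k$. Subadditivity and (8) show that it satisfies A2 with $L=\max\{1,8\eta\}+R$.

On $[p_k,p_{k+1}]$ we have $\omega(\hat\sigma)\le2v_k$, and $\chi\ge h_k/8$ on a subinterval of length $h_k/4$. Thus
$$F(p_{k+1})-F(p_k)\ge\frac R{32}\Omega(h_k)-6a_kv_k^2.$$
By (22), $F(p_N)\to\infty$ if $R$ is large enough. Since $F'$ and $h_k$ are bounded, $F$ is coercive on $\mathcal K$.

**Step 4: the trajectory.** Take $f_1=F$ and $\tau_1=1/\kappa$. For $i\ge2$, take $f_i=0$ and $1/\tau_i=\kappa+I/(I-1)$. Let $W[n]=\mathbf 1\mathbf 1^T/I$ in the last slot of each window, and let $W[n]$ be the identity otherwise. Assumption B holds with $\vartheta=1/I$.

Start from $x_1[0]=0$ and $x_i[0]=(Ip_1-a_0v_0/4)/(I-1)\ge0$ for $i\ge2$. We claim that for all $k\ge1$,
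$$x_i[t_k]=p_k\ \ (\text{all }i),\qquad Iy_1[t_k]=-Iv_k+(I-1)v_{k-1},\qquad Iy_i[t_k]=-v_{k-1}\ \ (i\ge2).\tag{23}$$
In window $0$, agent 1 advances by $a_0v_0/4$ inside $J_0$ and the other agents stay still. Averaging gives (23) for $k=1$.

Assume (23) for $k$. By (21), $-Iv_k\le Iy_1[t_k]\le0$. No tracker changes before the averaging step as long as agent 1 remains in $J_k$. That agent moves to the right by at most $\kappa Ia_kv_k\le h_k/2$, so it does remain in $J_k$. The other agents also move to the right, so the constraint does not affect the updates. The mean displacement over the window is
$$\frac{a_k}I\Big[\kappa\big(Iv_k-(I-1)v_{k-1}\big)+(I-1)\Big(\kappa+\frac I{I-1}\Big)v_{k-1}\Big]=h_k.$$
Averaging therefore puts every agent at $p_{k+1}$. The mean of the trackers is $-v_k/I$, and agent 1 adds the gradient increment $v_k-v_{k+1}$. This proves (23) for $k+1$.

Thus $\bar x[t_k]\to\infty$ and $U(\bar x[t_k])\to+\infty$, so (a) fails. ∎

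*Sharpness in $B$.* For $\omega(r)=r$, $t_k=kB$ and $\alpha[n]=1/B$, we have $a_k=1$, so the costs and the $\tau_i$ above depend only on $I$. The trajectory depends on $\alpha$ and $\tau_i$ only through $\alpha/\tau_i$. Hence NEXT can diverge with a constant step-size $C(I)\,\tau/(LB)$.

### E. Proof of Theorem 3

With identical costs and initial points, all agents follow the same trajectory on every doubly stochastic network. It suffices to construct $F:\mathbb R^6\to\mathbb R$ with $\nu$-Hölder gradient and a bounded sequence satisfying
$$x[n+1]=x[n]-\alpha[n]\nabla F(x[n])\tag{24}$$
that has a limit point where $\nabla F\ne0$. We then take $\mathcal K$ large enough to contain the closures of $\{x[n]\}$ and $\{x[n]-\nabla F(x[n])\}$ in its interior.

Let $\theta=1/(1+\nu)\in(1/2,1)$. In this subsection, $c$ and $C$ are positive constants depending only on $\nu$.

**Step 1: a closed curve.** For a large integer $D$ and the standard basis $e_0,e_1$ of $\mathbb C^2\cong\mathbb R^4$, put
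$$\gamma(u)=\sum_{q\ge0}D^{-q\theta}\big(e^{2\pi\mathrm iD^qu}-1\big)e_{q\bmod2}.$$
Then $\gamma(0)=\gamma(1)=0$. We claim that
$$c\,d^\theta\le\|\gamma(u)-\gamma(v)\|\le C\,d^\theta,\qquad d=\operatorname{dist}(u-v,\mathbb Z).\tag{25}$$
The $q$th term of the difference has norm $2D^{-q\theta}|\sin(\pi D^qd)|\le D^{-q\theta}\min\{2,2\pi D^qd\}$. Summing gives the upper bound.

For the lower bound, let $d>0$ and choose $q$ with $1/(2D)<D^qd\le1/2$. The $q$th term has norm at least $X=4D^{q(1-\theta)}d$, and $X\ge4(2D)^{\theta-1}d^\theta$. The other terms of the same parity have total norm at most
$$X\Big(\frac\pi2\sum_{r\ge1}D^{-2r(1-\theta)}+D\sum_{r\ge1}D^{-2r\theta}\Big).$$
Because $1/2<\theta<1$, this is at most $X/2$ for large $D$. This proves (25).

**Step 2: a background function.** We use Whitney's extension theorem in the following form [23, Ch. VI, Th. 4]. Let $E$ be compact, and suppose that values $f(x)$ and vectors $p(x)$ satisfy, for $x,z\in E$,
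$$\|p(x)-p(z)\|\le C\|x-z\|^\nu,\qquad|f(z)-f(x)-p(x)^T(z-x)|\le C\|x-z\|^{1+\nu}.$$
Then $f$ has a global $C^1$ extension whose gradient is $\nu$-Hölder and equals $p$ on $E$.

Let $P(u)=\int_0^u\min\{r,1-r\}^\nu dr$ for $u\in[0,1]$. Let $E\subset\mathbb R^5$ be the union of the arc $\{(u,\gamma(u))\}$ and the segment $\{(u,0)\}$. Assign the value $P(u)$ on both. Assign the gradient $0$ on the arc and $(P'(u),0)$ on the segment. These data agree at the two common endpoints.

To check the conditions, subtract the data of $(u,w)\mapsto P(u)$, which satisfy them. What remains has zero values, gradient $-(P'(u),0)$ on the arc, and gradient $0$ on the segment. Let $x=(u,\gamma(u))$, and let $z\in E$ have first coordinate $v$.

- If $z$ is on the arc, (25) gives $|u-v|\le C\|x-z\|^{1+\nu}$. When $|u-v|>1/2$, use $\|x-z\|>1/2$ instead.
- If $z$ is on the segment, (25) gives $P'(u)\le C\|x-z\|^\nu$, and $|u-v|\le\|x-z\|$.

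Both conditions follow in each case. Let $F_0$ be the extension of the original data, regarded as a function on $\mathbb R^6$ that is independent of the last coordinate.

**Step 3: the orbit.** Put
$$\ell_n=\alpha[n]^{\frac1{1-\nu}},\qquad\delta_n=\tfrac14\min\Big\{\ell_n^{1+\nu},\frac1{n+1}\Big\},\qquad\rho_n=\delta_n^\theta\le\ell_n,\qquad H(t)=2^{-\theta t}.$$
The three sequences are nonincreasing. Cauchy condensation gives $\sum_n\delta_n=\infty$. The orbit consists of cycles $j=0,1,\dots$, starting at times $n_j$, with $n_0=0$.

*Ascent.* Set $u_{n_j}=0$ and $u_{n+1}=u_n+\delta_n$, up to the first index $n'$ with $u_{n'}>1-2\delta_{n'}$. For $n_j\le n\le n'$, let
$$x[n]=(u_n,\gamma(u_n),H(j+u_n)).$$
Note that $\delta_n\le u_n\le1-\delta_n$ for $n_j<n\le n'$.

*Descent.* Choose a large $N>n'+1$ with $\ell_N\le1/2$, and set $u_N=\ell_N$. Then $u_N-\alpha[N]P'(u_N)=0$. For $n=N-1,\dots,n'+1$, the intermediate value theorem gives $u_n\in(u_{n+1},1)$ with
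$$u_n-\alpha[n]P'(u_n)=u_{n+1}.$$
Set $x[n]=(u_n,0,H(j+1))$ for $n'<n\le N$, and $n_{j+1}=N+1$.

We choose $N$ so large that $u_{n'+1}\ge1-\rho_{n'}$. To see that this is possible, suppose the inequality fails. Then $P'(u_n)\ge(\rho_{n'}u_n)^\nu$ throughout the descent. Concavity gives
$$u_n^{1-\nu}-u_{n+1}^{1-\nu}\ge(1-\nu)\rho_{n'}^\nu\,\alpha[n]\qquad(n'<n<N).$$
The left sides sum to at most $1$, which is impossible for large $N$ because $\sum_n\alpha[n]=\infty$.

At descent indices, (24) holds with $F_0$ in place of $F$. At each ascent index, including $n'$, (25) gives
$$\|x[n+1]-x[n]\|\le C\rho_n.\tag{26}$$

**Step 4: separation.** Since $u_{n'}>1/2$ and $\delta_n\le1/(4(n+1))$, we have $n_{j+1}+1\ge2(n_j+1)$. Hence $\rho_n\le H(j)$ in cycle $j$. We claim that an ascent point $x[n]$ of cycle $j$ is at distance at least $c\rho_n$ from every $x[l]$ with $l\ne n$. There are four cases.

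- If $x[l]$ is in the same ascent, then $|u_l-u_n|\ge\delta_n$. Use (25), or the first coordinate when $|u_l-u_n|>1/2$.
- If $x[l]$ is in another ascent, then either $|u_l-u_n|\ge1/2$ or the arguments of $H$ differ by at least $1/2$. In the latter case the last coordinates differ by at least $cH(j)$.
- If $x[l]$ is a descent point and $n>n_j$, then $\|\gamma(u_n)\|\ge c\rho_n$ by (25).
- If $x[l]$ is a descent point and $n=n_j$, then $x[n]=(0,0,H(j))$. Points of the preceding descent have $u_l\ge\ell_{n-1}\ge\rho_n$. In every other descent, the last coordinate differs from $H(j)$ by at least $cH(j)$.

**Step 5: the function.** At ascent indices put $g_n=(x[n]-x[n+1])/\alpha[n]$. By (26) and $\alpha[n]\ge\rho_n^{1-\nu}$, we have $\|g_n\|\le C\rho_n^\nu$. Let $\zeta$ be smooth and supported in the unit ball, with $\zeta(0)=1$. With $c$ from Step 4, define
$$F(x)=F_0(x)+\sum_{n\text{ in an ascent}}g_n^T(x-x[n])\;\zeta\Big(\frac{3(x-x[n])}{c\rho_n}\Big).$$

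The summands have disjoint supports, and each support contains only one point of the orbit. The gradient of the $n$th summand is bounded by $C\rho_n^\nu$ and is $C\rho_n^{\nu-1}$-Lipschitz. These gradients are therefore uniformly $\nu$-Hölder. Since the supports are disjoint and $\rho_n\to0$, the series converges in $C^1$ and $\nabla F$ is $\nu$-Hölder.

At ascent points, $\nabla F_0=0$ and so $\nabla F(x[n])=g_n$. At descent points, $\nabla F=\nabla F_0$. Thus (24) holds for all $n$, and the orbit is bounded.

Every descent passes $u=1/2$ with steps of length at most $\alpha[n]\to0$, and $H(j)\to0$. Hence $x^*=(1/2,0,0)$ is a limit of descent points. By continuity, $\nabla F(x^*)=(2^{-\nu},0,0)\ne0$. ∎

## References

[1] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, no. 2, 2016. arXiv:1602.00591.

[2] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Math. Program.*, vol. 176, 2019. arXiv:1809.01106.

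[3] Y. Sun, G. Scutari, and A. Daneshmand, "Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation," *SIAM J. Optim.*, vol. 32, no. 2, 2022.

[4] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[5] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271.

[6] "Distributed stochastic gradient tracking over time-varying networks: Linear speedup for smooth nonconvex optimization," arXiv:2612.42328.

[7] X. Huang and K. Yuan, "Optimal complexity in non-convex decentralized learning over time-varying networks," arXiv:2211.00533.

[8] M. Hong, S. Zeng, J. Zhang, and H. Sun, "On the divergence of decentralized non-convex optimization," arXiv:2006.11662.

[9] Y. Bo and Y. Wang, "Provably convergent decentralized optimization over directed graphs under generalized smoothness," arXiv:2601.03566.

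[10] X. Chen, I. Kuruzov, and G. Scutari, "Adaptive decentralized composite optimization via three-operator splitting," arXiv:2602.17545.

[11] S. Zhang, N. Xiao, and X. Liu, "Convergence of decentralized stochastic subgradient-based methods for nonsmooth nonconvex functions," arXiv:2403.11565.

[12] X. Wu and J. Lu, "Fenchel dual gradient methods for distributed convex optimization over time-varying networks," arXiv:1708.07620.

[13] M. Yashtini, "On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients," *Optim. Lett.*, vol. 10, 2016.

[14] A. Ahmadova and I. Huseynov, "Learning from the descent direction: Adaptive gradient descent under one-sided Hölder regularity," arXiv:2607.22906.

[15] V. Patel and A. S. Berahas, "Gradient descent in the absence of global Lipschitz continuity of the gradients," arXiv:2210.02418.

[16] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," *Math. Oper. Res.*, vol. 47, 2022.

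[17] B. Chazelle, "The total s-energy of a multiagent system," arXiv:1004.1447.

[18] J. Brossard and C. Leuridan, "Iterated proportional fitting procedure and infinite products of stochastic matrices," arXiv:1606.09126.

[19] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[20] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[21] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

[22] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[23] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.
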